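\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Exact Convergence Rates for Semi-algebraic Nonexpansive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a semi-algebraic operator on $\R^n$ which has a fixed point and is nonexpansive in some norm. We consider the flow $\dot x=T(x)-x$ and the Krasnoselskii--Mann iteration with nonsummable relaxation parameters bounded away from one. We prove that each orbit either converges exponentially, or has an error bounded \emph{above and below} by constant multiples of $t^{-\rho}$. Here $t$ is time (for the iteration, the sum of the parameters), and $\rho$ lies in a finite set of rational numbers depending only on $T$. If the norm is Euclidean, at most $2n$ exponents occur at any one fixed point, and this bound is sharp. For the forward-backward method on a solvable semi-algebraic convex minimisation problem, every orbit that does not converge exponentially has the form $\bar x+\xi t^{-\rho}+o(t^{-\rho})$ with $\xi\neq0$. This covers alternating projections onto two intersecting semi-algebraic closed convex sets, and we show that it fails for cyclic projections onto three.
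\end{abstract}

\paragraph{Mathematics Subject Classification (MSC2020).} 47H09 $\cdot$ 47J26 $\cdot$ 34G25 $\cdot$ 14P10 $\cdot$ 90C25

\section{Introduction}
Let $X$ be $\R^n$ equipped with a norm $\|\cdot\|$, which we call \emph{Euclidean} if it comes from an inner product $\langle\cdot,\cdot\rangle$. Given a nonexpansive operator $T\colon X\to X$ with $\Fix T\neq\emptyset$, we study the system
\begin{equation}\label{eq:flow}
 \dot x(t)=T(x(t))-x(t)
\end{equation}
together with its discrete counterpart, the Krasnoselskii--Mann iteration
\begin{equation}\label{eq:km}
 x_{k+1}=(1-\lambda_k)x_k+\lambda_kT(x_k).
\end{equation}
The following definition allows us to treat both at once.

\begin{definition}[Orbit]
An \emph{orbit} of $T$ is a function $x\colon[0,+\infty)\to X$ which is either
\begin{enumerate}[(i)]
\item a solution of \eqref{eq:flow}, or
\item given by $x(t)=x_k$ for $\tau_k\leq t<\tau_{k+1}$, where $(x_k)$ satisfies \eqref{eq:km} with $\lambda_k>0$, $\sup_k\lambda_k<1$ and $\tau_k:=\sum_{j<k}\lambda_j\to+\infty$.
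\end{enumerate}
\end{definition}

A factor $\lambda(t)\geq0$ on the right of \eqref{eq:flow}, as in \cite{BoC,CET}, only replaces $t$ by $\int_0^t\lambda$. If $T=(1-\alpha)\Id+\alpha R$ is averaged, then its Picard iterates $T^k(x_0)$ form an orbit of $R$ with $\tau_k=\alpha k$. The invariants used below do not change when $\Id-T$ is multiplied by a positive constant, so our results also apply to such Picard iterates, with $k$ in place of $t$.

Every orbit converges to a fixed point, and the known rates are derived from error bounds. The operator $T$ is \emph{H\"older regular} on a set $U$ with exponent $\gamma\in(0,1]$ if, for some $\kappa>0$,
$$ \dist(y,\Fix T)\leq\kappa\|y-T(y)\|^\gamma\quad\forall y\in U. $$
It is \emph{boundedly linearly regular} if this holds with $\gamma=1$ on every bounded set. The next theorem is due to Csetnek, Eberhard \& Tam \cite{CET} in continuous time, and to Bauschke, Noll \& Phan \cite{BNP} and Borwein, Li \& Tam \cite{BLT} in discrete time.

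\begin{theorem}\label{th:known}
Suppose the norm is Euclidean. Let $x$ be an orbit with limit $\bar x$, where $\inf_k\lambda_k>0$ in the discrete case, and let $T$ be H\"older regular with exponent $\gamma$ on a ball containing $x$. If $\gamma=1$, then $x(t)\to\bar x$ exponentially. If $\gamma<1$, then $\|x(t)-\bar x\|=O\bigl(t^{-\gamma/(2(1-\gamma))}\bigr)$.
\end{theorem}

Theorem~\ref{th:known} applies whenever $T$ is semi-algebraic \cite[Proposition~2.4]{CET}, and hence to the usual splitting methods for linear, second-order cone and semidefinite programming. However, it is only an upper bound, and it does not say whether an orbit has a rate at all. An orbit might alternate forever between fast and slow phases, carry logarithmic factors, or converge faster than every power without converging exponentially. Its exponent might also vary continuously with the initial point. We show that none of this happens for semi-algebraic operators.

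We say that $x(t)\to\bar x$ with \emph{exact order} $\rho>0$ if there are constants $c,C>0$ such that
$$ c\,t^{-\rho}\leq\|x(t)-\bar x\|\leq C\,t^{-\rho}\quad\forall t\geq1. $$
For a semi-algebraic nonexpansive operator $T$ with a fixed point, we prove the following.
\begin{enumerate}[(a)]
\item In any norm, each orbit converges either exponentially or with an exact order belonging to a finite set $\Sigma(T)\subseteq\mathbb Q$. The order equals $\gamma/(1-\gamma)$, where $\gamma$ is the H\"older exponent of $T$ along any direction from which the orbit approaches its limit (Theorem~\ref{th:main}).
\item In a Euclidean norm, orbits with the same limit and different orders approach it at an angle of at least $\pi/2$. Hence at most $2n$ orders occur at one fixed point, whatever the degrees of the polynomials describing $T$ (Theorem~\ref{th:angle}).
\item In a Euclidean norm, for a class of operators containing the forward-backward operators of convex minimisation, each orbit of exact order $\rho$ satisfies $t^\rho(x(t)-\bar x)\to\xi\neq0$ (Theorem~\ref{th:limit}). Cyclic projections onto three convex sets can spiral instead (Example~\ref{ex:spiral}).
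\end{enumerate}
The study of rates for the second order version of \eqref{eq:flow} was proposed in \cite[Section~3]{CET}. For a Euclidean norm and constant damping larger than $\sqrt2$, we show that the alternative in (a) holds for that system with the same set $\Sigma(T)$ (Corollary~\ref{cor:second}).

To our knowledge, exact rates of individual orbits were previously available in two situations. The first consists of special configurations, such as the planar examples of \cite{BDNP} and the alternating projection problems analysed by Ochiai, Sekiguchi \& Waki \cite{OSW}. The second is that of gradient flows of analytic functions. For these, Kurdyka, Mostowski \& Parusi\'nski \cite{KMP} found a finite set of characteristic exponents in their proof of Thom's gradient conjecture, and Choi \& Hung \cite{CH} determined the rates in time. See \cite{DJK} for limit directions with definable potentials. These arguments rest on a potential, which a nonexpansive operator need not have. Statement (c) is a form of Thom's conjecture for nonsmooth convex problems and discrete algorithms. Convexity and the {\L}ojasiewicz inequality alone do not imply such a statement \cite{DHL}.

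Our proof rescales $\Id-T$ around the limit point. Only finitely many time scales turn out to matter, and on each polynomial scale the orbit follows the semigroup of a homogeneous accretive operator. Two classical ideas are used: the approximation of semigroups through their resolvents \cite{BP,CL}, and the scaling argument of B\'enilan \& Crandall \cite{BeC}. The key step is to show that an orbit which has entered a slow time scale never returns to a faster one.

Section~\ref{s:dir} introduces directional regularity and the rescaled operators. Statement (a) is proved in Section~\ref{s:exact}, and (b) and (c) in Section~\ref{s:further}. Section~\ref{s:comb} treats forward-backward and projection methods.

\section{Directional Regularity}\label{s:dir}
From now on, $T\colon X\to X$ is nonexpansive and semi-algebraic with $\Fix T\neq\emptyset$, and
$$A:=\Id-T.$$
The norm need not be semi-algebraic. We therefore define auxiliary functions using the standard norm $|\cdot|$ of $\R^n$, and transfer estimates by equivalence of norms. The Tarski--Seidenberg theorem is used without comment, and the constant $C$ may change from line to line.

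\begin{proposition}\label{prop:sa}
\begin{enumerate}[(i)]
\item Let $g\colon P\times(0,+\infty)\to\R$ be semi-algebraic. There is a finite set $\mathcal E\subseteq\mathbb Q$ such that, for each $p\in P$, either $g(p,r)=0$ for all small $r$, or $g(p,r)/r^e$ has a finite nonzero limit as $r\downarrow0$ for some $e\in\mathcal E$.
\item A continuous semi-algebraic operator with a fixed point is H\"older regular on bounded sets.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), see \cite[Proposition~5.2]{Mi}. Part (ii) is {\L}ojasiewicz's inequality in the form of \cite[Proposition~2.4]{CET}.
\end{proof}

We call the number $e$ in (i) the \emph{exponent} of $g(p,\cdot)$, and set $e=+\infty$ in the first alternative.

\begin{lemma}\label{l:family}
Let $(F_r)_{r>0}$ be nonexpansive operators on $X$ which fix $0$, with $(r,y)\mapsto F_r(y)$ semi-algebraic. Then there are a nonexpansive semi-algebraic operator $F$ and $C,a>0$ such that $\|F_r(y)-F(y)\|\leq Cr^a$ for all $r>0$ and $\|y\|\leq2$. Moreover, $F_r\to F$ uniformly on bounded sets as $r\downarrow0$.
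\end{lemma}
\begin{proof}
Each coordinate of $r\mapsto F_r(y)$ is bounded and semi-algebraic, so it has a limit as $r\downarrow0$. This defines $F$, and equicontinuity makes the convergence uniform on bounded sets. For any $M>0$, the function $r\mapsto\max_{|y|\leq M}|F_r(y)-F(y)|$ is bounded, semi-algebraic and tends to zero. Its exponent is therefore positive.
\end{proof}

\begin{definition}[Order along a direction]\label{d:order}
Let $g\colon X\to[0,+\infty)$ be Lipschitz and semi-algebraic. For $\bar x\in g^{-1}(0)$, $u\in X$ and $\eta>0$, let $e_\eta(\bar x;u)$ be the exponent of
$$ r\mapsto m_g(\eta,r):=\min\{g(\bar x+ry):|y-u|\leq\eta\}, $$
and set $\ord_g(\bar x;u):=\inf_{\eta>0}e_\eta(\bar x;u)$. Taking $g=|A(\cdot)|$, we define
$$ \nu(\bar x;u):=\ord_{|A|}(\bar x;u)-1,\qquad
\Sigma(T):=\Bigl\{\frac1{\nu(\bar x;u)}:\bar x\in\Fix T,\ u\in X,\ 0<\nu(\bar x;u)<+\infty\Bigr\}. $$
\end{definition}

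By Proposition~\ref{prop:sa}(i), $e_\eta(\bar x;u)$ takes finitely many values as $(\bar x,u,\eta)$ varies. These are at least one because $g$ is Lipschitz. In particular, \emph{$\Sigma(T)$ is a finite set of positive rational numbers}. Since $e_\eta$ is nondecreasing in $\eta$, it equals $\ord_g$ for all small $\eta$. Thus, when $\nu(\bar x;u)$ is finite, $\gamma=1/(1+\nu(\bar x;u))$ is the largest exponent for which an inequality $\|y-\bar x\|\leq\kappa\|y-T(y)\|^\gamma$ holds near $\bar x$ on some cone around the direction $u$.

We have $\nu(\bar x;0)=+\infty$ and $\nu(\bar x;\ell u)=\nu(\bar x;u)$ for $\ell>0$. Also $e_{\eta/2}(\bar x;u')\leq e_\eta(\bar x;u)$ when $|u'-u|\leq\eta/2$, so $\nu(\bar x;\cdot)$ is upper semicontinuous. As it takes finitely many values, both
$$ D_q:=\{u:\nu(\bar x;u)\geq q\}\quad\text{and}\quad Z_q:=\{u:\nu(\bar x;u)>q\} $$
are closed cones containing $0$ for each $q\geq0$. \emph{Whenever a fixed point $\bar x$ has been chosen, we translate it to the origin} and write $\nu(u)$ for $\nu(\bar x;u)$.

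A set-valued operator $B$ on $X$ is \emph{$m$-accretive} if each resolvent $R_h=(\Id+hB)^{-1}$, $h>0$, is a nonexpansive operator defined on all of $X$. In that case $S_s(y):=\lim_{m\to\infty}R_{s/m}^m(y)$ defines a continuous semigroup of nonexpansive self-maps of $\overline{\dom B}$ \cite{CL}, and Kobayashi's inequality \cite{Ko} gives
\begin{equation}\label{eq:kob}
 \|S_s(y)-R_h^m(y)\|\leq\|v\|\sqrt{(s-mh)^2+mh^2}\quad\text{whenever }v\in B(y).
\end{equation}
The operator $A$ is $m$-accretive by the contraction principle. We denote its resolvents by $J_h$ and its semigroup, which is the flow of \eqref{eq:flow}, by $U_s$.

\begin{proposition}[Rescaled operators]\label{prop:blow}
Let $\bar x=0$, let $q>0$ be rational, and set $A_r(y):=r^{-1-q}A(ry)$ and $J^r_h:=(\Id+hA_r)^{-1}$. There is a semi-algebraic $m$-accretive operator $B$, with resolvents $R_h$ and semigroup $S_s$, which has the following properties.
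\begin{enumerate}[(i)]
\item If $v\in B(y)$, there are points $y_r\to y$ with $A_r(y_r)\to v$ as $r\downarrow0$. Conversely, if this holds along some sequence $r_j\downarrow0$, then $v\in B(y)$.
\item $B(\ell y)=\ell^{1+q}B(y)$ and $S_s(\ell y)=\ell S_{\ell^qs}(y)$ for all $\ell>0$.
\item $\overline{\dom B}=D_q$ and $B^{-1}(0)=Z_q$.
\item There are $C,a,b>0$ such that, for $r,h\in(0,1]$ and $\|y\|\leq2$, we have
$$ \|J^r_h(y)-R_h(y)\|\leq Cr^ah^{-b},\qquad\text{and}\qquad\|R_h(y)-y\|\leq Ch^a\ \text{ if }y\in D_q. $$
\end{enumerate}
\end{proposition}
\begin{proof}
We have $J^r_h(y)=r^{-1}J_{hr^{-q}}(ry)$. These operators are nonexpansive, fix $0$, and satisfy
\begin{equation}\label{eq:scale}
 J^r_h(y)=\ell^{-1}J^{r/\ell}_1(\ell y)\quad\text{with }\ell=h^{1/q}.
\end{equation}
By Lemma~\ref{l:family}, $J^r_1$ converges to a semi-algebraic operator $R_1$. Hence $J^r_h$ converges to the nonexpansive operator $R_h:=h^{-1/q}R_1(h^{1/q}\,\cdot)$.

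Let the graph of $B$ consist of all limits of sequences $(y_j,A_{r_j}(y_j))$ with $r_j\downarrow0$. If $v\in B(y)$, passing to the limit in $y_j=J^{r_j}_h(y_j+hA_{r_j}(y_j))$ gives $y=R_h(y+hv)$. Conversely, if $y=R_h(y+hv)$, then $y_r:=J^r_h(y+hv)\to y$ and $A_r(y_r)=(y+hv-y_r)/h\to v$. Thus $R_h=(\Id+hB)^{-1}$, the operator $B$ is semi-algebraic and $m$-accretive, and (i) holds. Assertion (ii) follows from the identities $A_r(\ell y)=\ell^{1+q}A_{\ell r}(y)$ and $R_h(\ell y)=\ell R_{\ell^qh}(y)$.

(iii): Let $v\in B(u)$ and $\eta>0$. By (i), $m_{|A|}(\eta,r)$ is $O(r^{1+q})$, and it is $o(r^{1+q})$ if $v=0$. Hence $\dom B\subseteq D_q$ and $B^{-1}(0)\subseteq Z_q$. Conversely, if $u\in D_q$, there are points $y_r$ with $|y_r-u|\leq\eta$ for which $A_r(y_r)$ stays bounded as $r\downarrow0$. If $u\in Z_q$, we can arrange that $A_r(y_r)\to0$. Taking cluster points shows that $u$ is within $\eta$ of $\dom B$ in the first case, and of $B^{-1}(0)$ in the second. Since $D_q$ and $B^{-1}(0)=\Fix R_1$ are closed, (iii) follows.

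(iv): The first estimate follows from Lemma~\ref{l:family} and \eqref{eq:scale}. For the second, apply Lemma~\ref{l:family} to the family $(R_h)_{h>0}$. Its limit is the identity on $\overline{\dom B}$, because $\|R_h(y)-y\|\leq h\|v\|$ for $v\in B(y)$.
\end{proof}

\section{Exact Orders of Convergence}\label{s:exact}
The next lemma contains everything that we need to know about orbits.

\begin{lemma}\label{l:orbit}
Let $x$ be an orbit. For all $s,t\geq0$ and $z\in X$,
\begin{equation}\label{eq:O1}
 \|x(t+s)-U_s(z)\|\leq\|x(t)-z\|+\sqrt{2+s}\,\|A(z)\|.
\end{equation}
There is a constant $C_0$, depending at most on $\sup_k\lambda_k$, such that
\begin{equation}\label{eq:O2}
 \|A(x(t+s))\|\leq C_0\,s^{-1/2}\|x(t)-z^*\|\quad\forall t\geq0,\ s\geq2,\ z^*\in\Fix T.
\end{equation}
In particular, $\|x(t)-z^*\|$ is nonincreasing for each $z^*\in\Fix T$, and $x(t)$ converges to a fixed point.
\end{lemma}
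\begin{proof}
Let $(z_i)$ be generated by \eqref{eq:km} with parameters $\mu_i\in(0,1)$, and let $\sigma=\sum_{i<m}\mu_i$. The inequalities of Vigeral \cite[Section~3]{Vi} and of Cominetti, Soto \& Vaisman \cite{CSV}, which are valid in every norm, state respectively that
$$ \|z_m-U_s(z_0)\|\leq\|A(z_0)\|\Bigl((s-\sigma)^2+\sum_{i<m}\mu_i^2\Bigr)^{1/2},\qquad
\|A(z_m)\|\leq\frac{2\|z_0-z^*\|}{\sqrt{\pi\sum_{i<m}\mu_i(1-\mu_i)}}. $$
For a discrete orbit with $x(t)=x_k$ and $x(t+s)=x_{k+m}$, take $\mu_i=\lambda_{k+i}$, so that $|\sigma-s|\leq1$. With $z_0=z$ we have $\|x_{k+m}-z_m\|\leq\|x_k-z\|$, and the first inequality gives \eqref{eq:O1}. With $z_0=x_k$, the second gives \eqref{eq:O2}. For a solution of \eqref{eq:flow}, inequality \eqref{eq:O1} holds because $U_s$ is nonexpansive, and \eqref{eq:O2} follows on taking $z_0=x(t)$, $\mu_i=s/m$ and $m\to\infty$.

Monotonicity of $\|x(t)-z^*\|$ is \eqref{eq:O1} with $z=z^*$. The orbit thus has a cluster point, which is fixed by \eqref{eq:O2} and is therefore its limit.
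\end{proof}

In the next four lemmata, $\bar x=0$ is a fixed point and $Q$ is the finite set of values of $\nu(\cdot)$ in $(0,+\infty)$. For $q\in Q$, we use the notation of Proposition~\ref{prop:blow}. The constants depend on the orbit only through $C_0$. The first lemma uses the scaling argument of \cite{BeC}.

\begin{lemma}\label{l:bc}
Let $q\in Q$. There are $C,a>0$ such that, for all $r>0$, $L\geq1$ and $w\in D_q$ with $\|w\|\leq2r$,
$$ \dist\bigl(S_{Lr^{-q}}(w),Z_q\bigr)\leq CL^{-a}r. $$
\end{lemma}
\begin{proof}
By homogeneity, we may assume $r=1$. Set $z=S_L(w)$. For $s\in[0,1]$ and $\ell=(1+s/L)^{1/q}$, we have $\ell S_s(z)=S_L(\ell w)$. Hence
\begin{equation}\label{eq:slow}
 \|S_s(z)-z\|\leq(\ell-1)\|S_s(z)\|+\|S_L(\ell w)-S_L(w)\|\leq4(\ell-1)\leq C/L.
\end{equation}
Let $y=R_1(z)$, $h=1/m$ and $z_i=R_h^i(z)$. Then $z-y\in B(y)$ and $(z_{i-1}-z_i)/h\in B(z_i)$. Nonexpansivity of $R_{h/(1+h)}$ therefore gives
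$$ (1+h)\|z_i-y\|\leq\|z_{i-1}-y+h(z_i-z)\|\leq\|z_{i-1}-y\|+h\|z_i-z\|. $$
Summing yields $h\sum_{i=1}^m\|z_i-y\|\leq2\max_{i\leq m}\|z_i-z\|$, and so $\|z-y\|\leq3\max_{i\leq m}\|z_i-z\|$. By \eqref{eq:kob} and density of $\dom B$ in $D_q$, we have $\max_{i\leq m}\|z_i-S_{ih}(z)\|\to0$ as $m\to\infty$. Thus \eqref{eq:slow} implies $\|z-R_1(z)\|\leq C/L$. Now apply Proposition~\ref{prop:sa}(ii) to $R_1$, whose fixed point set is $Z_q$.
\end{proof}

At distance $r$ from the origin, the semigroup $S$ evolves on the time scale $r^{-q}$. An orbit which starts near $D_q$ follows it for somewhat longer than this.

\begin{lemma}\label{l:compare}
Let $q\in Q$. There are $\beta>0$ and $\bar r\in(0,1]$ such that, for every orbit $x$,
$$ \|x(t+s)-S_s(w)\|\leq\|x(t)-w\|+r^{1+\beta} $$
whenever $0<r\leq\bar r$, $w\in D_q$, $\|w\|\leq2r$, $t\geq0$ and $0\leq s\leq r^{-q-\beta}$.
\end{lemma}
\begin{proof}
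Let $r^q\leq h\leq\mu\leq1\leq L$ be parameters, and suppose $\sigma:=sr^q\leq L$. Set
$$ u=w/r,\quad z=J^r_\mu(u),\quad z'=R_\mu(u),\quad m=\lfloor\sigma/h\rfloor. $$
The points $z$ and $z'$ have norm at most $2$. Hence $A_r(z)=(u-z)/\mu$ and $(u-z')/\mu\in B(z')$ have norm at most $4/\mu$. The semigroup of $A_r$ maps $z$ at time $\sigma$ to $r^{-1}U_s(rz)$. By \eqref{eq:O1}, \eqref{eq:kob} and Proposition~\ref{prop:blow}(iv),
\begin{align*}
\|r^{-1}x(t+s)-r^{-1}U_s(rz)\|&\leq r^{-1}\|x(t)-w\|+\|u-z\|+4\mu^{-1}\sqrt{3Lh},\\
\|r^{-1}U_s(rz)-(J^r_h)^m(z)\|&\leq4\mu^{-1}\sqrt{2Lh},\\
\|(J^r_h)^m(z)-R_h^m(z')\|&\leq\|z-z'\|+Cmr^ah^{-b},\\
\|R_h^m(z')-S_\sigma(u)\|&\leq4\mu^{-1}\sqrt{2Lh}+\|z'-u\|.
\end{align*}
Moreover $\|z-z'\|\leq Cr^ah^{-b}$, $\|z'-u\|\leq C\mu^a$ and $rS_\sigma(u)=S_s(w)$. Adding these estimates gives
$$ \|x(t+s)-S_s(w)\|\leq\|x(t)-w\|+Cr\bigl(\mu^a+\mu^{-1}\sqrt{Lh}+Lr^ah^{-1-b}\bigr). $$
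Choose $h=r^\epsilon$, $\mu=h^{1/8}$ and $L=h^{-1/2}$, where $0<\epsilon\leq q$ and $\epsilon(b+3/2)<a$. Each term in the bracket is then a positive power of $r$. The claim holds for sufficiently small $\beta\leq\epsilon/2$ and $\bar r$.
\end{proof}

Next we show that \emph{every} orbit comes close to $D_q$ in a time much shorter than $r^{-q}$.

\begin{lemma}\label{l:relax}
Let $q\in Q$. There are $\beta>0$ and $\bar r\in(0,1]$ with the following property. If $x$ is an orbit, $0<r\leq\bar r$ and $\|x(t)\|\leq r$, then $\dist(x(t'),D_q)\leq r^{1+\beta}$ for some $t'\in[t,t+r^{\beta-q}]$.
\end{lemma}
\begin{proof}
This statement and Lemma~\ref{l:compare} both remain true when $\beta$ and $\bar r$ are decreased, so common values may be used. We argue by induction over $Q$.

Let $q=\min Q$. By Lemma~\ref{l:family}, the operators $r^{-1}T(r\,\cdot)$ converge to a semi-algebraic operator $T'$, with error at most $Cr^a$ on the unit ball. Since $m_{|A|}(\eta,r)/r\to\min_{|y-u|\leq\eta}|y-T'(y)|$, we have $\Fix T'=Z_0=D_q$. Set $t'=t+r^{-q/2}$ and $y=x(t')/r$. Then $\|y\|\leq1$, and \eqref{eq:O2} gives $\|y-T'(y)\|\leq C_0r^{q/4}+Cr^a$ for small $r$. Proposition~\ref{prop:sa}(ii), applied to $T'$, proves the claim.

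Now let $q<q'$ be consecutive elements of $Q$, so that $Z_q=D_{q'}$, and assume the claim for $q$. Take the corresponding $t'$ and a point $w\in D_q$ with $\|x(t')-w\|\leq r^{1+\beta}$. Then $\|w\|\leq2r$. Fix $0<\epsilon<\min\{\beta,q'-q\}$ and set $t''=t'+r^{-q-\epsilon}$. Lemmata~\ref{l:bc} and~\ref{l:compare} give
$$ \dist(x(t''),D_{q'})\leq2r^{1+\beta}+Cr^{1+a\epsilon},\qquad t''-t\leq2r^{-q-\epsilon}. $$
As $q+\epsilon<q'$, this is the claim for $q'$ with smaller $\beta$ and $\bar r$.
\end{proof}

The last two lemmata together show that the cone $D_q$ traps orbits.

\begin{lemma}\label{l:trap}
Let $q\in Q$. There are $\beta,\bar r,c,C>0$ with the following property. If an orbit satisfies $0<\|x(t_0)\|\leq\bar r$ and $\dist(x(t_0),D_q)\leq\frac18\|x(t_0)\|$ at some time $t_0$, then for all sufficiently large $t$,
$$ \|x(t)\|\geq c\,t^{-1/q}\quad\text{and}\quad\dist(x(t),D_q)\leq C\|x(t)\|^{1+\beta}. $$
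\end{lemma}
\begin{proof}
By compactness, there is $\sigma\in(0,1]$ such that $\|S_s(u)-u\|\leq1/8$ for all $s\leq\sigma$ and $u\in D_q$ with $\|u\|\leq2$. Take $\beta$ and $\bar r$ valid for Lemmata~\ref{l:compare} and~\ref{l:relax}, with $\bar r^\beta\leq\min\{\sigma,1/32\}$. Define $r_j=\|x(t_j)\|$ and $t_{j+1}=t_j+\sigma r_j^{-q}$. We show by induction that $r_j>0$ and $\dist(x(t_j),D_q)\leq r_j/8$.

Assume this for $j$, and let $w$ be a nearest point to $x(t_j)$ in $D_q$. With $s=\sigma r_j^{-q}$, Lemma~\ref{l:compare} and homogeneity give
$$ \|x(t_{j+1})-x(t_j)\|\leq2\|x(t_j)-w\|+r_j^{1+\beta}+\|S_s(w)-w\|\leq r_j/2. $$
Thus $r_{j+1}\geq r_j/2$. Lemma~\ref{l:relax} provides $t'\in[t_j,t_{j+1}]$ with $\dist(x(t'),D_q)\leq r_j^{1+\beta}$. Since $S$ leaves $D_q$ invariant, Lemma~\ref{l:compare}, applied from time $t'$, gives
$$ \dist(x(t_{j+1}),D_q)\leq2r_j^{1+\beta}\leq4r_j^\beta r_{j+1}\leq r_{j+1}/8. $$
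This completes the induction.

We have $t_j\to+\infty$. Let $t\in[t_{j+1},t_{j+2}]$, so that $r_j\leq4\|x(t)\|$. Then $t\geq\sigma r_j^{-q}\geq\sigma(4\|x(t)\|)^{-q}$, which is the first assertion. Lemma~\ref{l:compare}, applied from time $t_{j+1}$, gives $\dist(x(t),D_q)\leq3r_j^{1+\beta}$, which implies the second.
\end{proof}

We can now prove the main result. If an orbit $x$ never reaches its limit $\bar x$, we denote by $\Omega(x)$ the set of cluster points of $(x(t)-\bar x)/\|x(t)-\bar x\|$ as $t\to+\infty$. This set is nonempty and compact. An orbit which does reach its limit is eventually constant, and counts as exponentially convergent.

\begin{theorem}\label{th:main}
Let $T\colon\R^n\to\R^n$ be semi-algebraic and nonexpansive in some norm, with $\Fix T\neq\emptyset$. Let $x$ be an orbit which never reaches its limit $\bar x$. Then $\nu(\bar x;\cdot)$ takes a single value $q=q(x)<+\infty$ on $\Omega(x)$, and the following assertions hold.
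\begin{enumerate}[(i)]
\item If $q=0$, then $\|x(t)-\bar x\|\leq Ce^{-ct}$ for some $c,C>0$.
\item If $q>0$, then $x(t)\to\bar x$ with exact order $1/q$.
\end{enumerate}
In particular, every orbit converges either exponentially or with an exact order belonging to the finite set $\Sigma(T)\subseteq\mathbb Q$.
\end{theorem}
\begin{proof}
Let $\bar x=0$, $r(t)=\|x(t)\|$ and $q=\max\{\nu(u):u\in\Omega(x)\}$. Choose $u\in\Omega(x)$ with $\nu(u)=q$, and times $t_j\to+\infty$ with $x(t_j)/r(t_j)\to u$.

Suppose $q=+\infty$. For each $\eta>0$ and all large $j$, there is then a fixed point $z_j$ with $|z_j/r(t_j)-u|\leq\eta$. Lemma~\ref{l:orbit} gives $\|z_j\|=\lim_t\|x(t)-z_j\|\leq\|x(t_j)-z_j\|$. After division by $r(t_j)$, the left side is close to $1$ and the right side is close to $0$ when $\eta$ is small. Hence $q<+\infty$.

We claim that
\begin{equation}\label{eq:halve}
 \lim_{L\to+\infty}\ \limsup_{t\to+\infty}\ \frac{r\bigl(t+Lr(t)^{-q}\bigr)}{r(t)}=0.
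\end{equation}
First let $q=0$, so that $\nu=0$ on $\Omega(x)$. If $\|A(x(t))\|/r(t)$ tended to zero along a sequence of times going to infinity, any corresponding cluster direction would have $\nu>0$. Thus $r(t)\leq C\|A(x(t))\|$ for large $t$, and \eqref{eq:halve} follows from \eqref{eq:O2}.

Now let $q>0$. As $u\in D_q$, the hypothesis of Lemma~\ref{l:trap} holds at $t_j$ for large $j$. We obtain the lower bound in (ii) and the inclusion $\Omega(x)\subseteq D_q$. By the choice of $q$, it follows that $\nu=q$ on $\Omega(x)$. The compact set $\Omega(x)$ is therefore disjoint from the closed cone $Z_q$, and so $r(t)\leq C\dist(x(t),Z_q)$ for large $t$. Fix $L\geq1$, write $r=r(t)$, and let $w$ be a nearest point to $x(t)$ in $D_q$. For large $t$, Lemmata~\ref{l:bc}, \ref{l:compare} and~\ref{l:trap} give
$$ r(t+Lr^{-q})\leq C\bigl(\|x(t)-w\|+r^{1+\beta}+\dist(S_{Lr^{-q}}(w),Z_q)\bigr)\leq C(r^\beta+L^{-a})\,r, $$
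with $C$ independent of $L$. This proves \eqref{eq:halve}.

Choose $L$ and $s_0$ such that the quotient in \eqref{eq:halve} is at most $1/2$ for all $t\geq s_0$. Define $s_{j+1}=s_j+Lr(s_j)^{-q}$, so that $r(s_{j+1})\leq r(s_j)/2$. If $q=0$, this proves (i). If $q>0$ and $t\in[s_j,s_{j+1}]$, then
$$ t-s_0\leq L\sum_{i=0}^jr(s_i)^{-q}\leq\frac{L\,r(s_j)^{-q}}{1-2^{-q}}\leq\frac{L\,r(t)^{-q}}{1-2^{-q}}, $$
which gives the upper bound in (ii).
\end{proof}

\begin{remark}
Suppose $T$ is H\"older regular near $\bar x$ with exponent $\gamma<1$, and let $\nu(u)=q\in(0,+\infty)$. Near $\bar x$, some cone around $u$ contains no other fixed point. On a narrower cone, $\dist(y,\Fix T)$ is thus comparable to $\|y-\bar x\|$, and hence $\gamma(1+q)\leq1$. Every exact order at $\bar x$ is therefore at least $\gamma/(1-\gamma)$, which is twice the exponent in Theorem~\ref{th:known}. Upper bounds of this form for the proximal point method under a growth condition can be found in \cite[Section~8.4]{JSY}.

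H\"older regularity alone does not produce exact orders. On the real line, if $A(y)=y^3/\log(1/|y|)$ near zero, then small nonzero solutions of \eqref{eq:flow} decay like $\sqrt{\log(t)/t}$.
\end{remark}

When the fixed point is unique, the slowest order is always attained. This gives a converse to Theorem~\ref{th:known} which, in contrast to the necessary conditions of \cite{LTT}, assumes no uniformity with respect to the initial point.

\begin{corollary}\label{cor:unique}
Suppose in addition that $\Fix T=\{\bar x\}$, and let $q^*=\max_{u\neq0}\nu(\bar x;u)$. Then $q^*<+\infty$, and $\gamma=1/(1+q^*)$ is the largest exponent with which $T$ is H\"older regular on all bounded sets. If $\gamma<1$, then, for \eqref{eq:flow} and for each admissible sequence $(\lambda_k)$ in \eqref{eq:km}, there is a nonempty open set of initial points whose orbits have exact order $\gamma/(1-\gamma)$. In particular, $T$ is boundedly linearly regular if and only if each solution of \eqref{eq:flow} converges exponentially.
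\end{corollary}
\begin{proof}
Let $\bar x=0$. A direction $u\neq0$ with $\nu(u)=+\infty$ would produce further fixed points, so $q^*<+\infty$. Covering the unit sphere by finitely many of the balls in Definition~\ref{d:order} gives $\|A(y)\|\geq c\|y\|^{1+q^*}$ near $0$. By compactness, this extends to any bounded set with a smaller $c$. A direction attaining $q^*$ shows that the exponent cannot be improved.

If $q^*>0$, the set $\{y:0<\|y\|<\bar r,\ \dist(y,D_{q^*})<\|y\|/8\}$ is open and nonempty. By Lemma~\ref{l:trap}, orbits starting there satisfy $\Omega(x)\subseteq D_{q^*}$, so $q(x)=q^*$. If $q^*=0$, all orbits converge exponentially by Theorem~\ref{th:main}.
\end{proof}

We end this section with the second order system from \cite[Section~3]{CET}, in the case of constant coefficients. The damping condition is the one under which Attouch \& Alvarez \cite{AA} proved convergence.

\begin{corollary}\label{cor:second}
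Let $T$ be as in Theorem~\ref{th:main}, with a Euclidean norm, and let $\delta>\sqrt2$. Every solution of
$$ \ddot x(t)+\delta\dot x(t)+x(t)-T(x(t))=0 $$
converges to a point of $\Fix T$, either exponentially or with an exact order in $\Sigma(T)$. In the setting of Corollary~\ref{cor:unique} with $\gamma<1$, the order $\gamma/(1-\gamma)$ occurs for a nonempty open set of initial data.
\end{corollary}
\begin{proof}
The equation reads $\frac{d}{dt}(x,v)=-\mathcal A(x,v)$, where $\mathcal A(x,v)=(-v,\delta v+A(x))$. Equip $X\times X$ with the Euclidean norm $(\|\delta x+v\|^2+\|v\|^2)^{1/2}$. Let $\Delta$ denote the difference of a quantity between two points. Nonexpansivity of $T$ means that $\langle\Delta A,\Delta x\rangle\geq\frac12\|\Delta A\|^2$, and so
\begin{align*}
\langle\Delta\mathcal A,\Delta(x,v)\rangle&=\langle\Delta A,\delta\Delta x+\Delta v\rangle+\langle\delta\Delta v+\Delta A,\Delta v\rangle\\
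&\geq\tfrac\delta2\|\Delta A\|^2+2\langle\Delta A,\Delta v\rangle+\delta\|\Delta v\|^2.
\end{align*}
As $\delta^2>2$, the last expression is positive definite in $(\Delta A,\Delta v)$. It therefore dominates $\frac\epsilon2\|\Delta\mathcal A\|^2$ for some $\epsilon>0$. Hence $\mathcal T:=\Id-\epsilon\mathcal A$ is nonexpansive and semi-algebraic, with $\Fix\mathcal T=\Fix T\times\{0\}$, and $t\mapsto(x,\dot x)(\epsilon t)$ is one of its orbits.

Since $|\mathcal A(x,v)|$ is comparable to $|v|+|A(x)|$, the function $\nu$ of $\mathcal T$ at $(\bar x,0)$ vanishes in directions $(u,v)$ with $v\neq0$ and equals $\nu(\bar x;u)$ in the direction $(u,0)$. Now apply Theorem~\ref{th:main} and Corollary~\ref{cor:unique} to $\mathcal T$. If $q>0$, all cluster directions have the form $(u,0)$, so $\|x(t)-\bar x\|$ is comparable to the error in $X\times X$ for large $t$.
\end{proof}

\section{Further Properties of Orbits}\label{s:further}
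Throughout this section and the next, the norm is Euclidean. After a linear change of variables, we may take it to be $|\cdot|$. We first bound the number of orders at a fixed point.

\begin{theorem}\label{th:angle}
Let $T$ be as in Theorem~\ref{th:main}, with a Euclidean norm. Let $x$ and $x'$ be orbits which converge to the same point $\bar x$ without reaching it. If $q(x)\neq q(x')$, then
$$ \langle u,u'\rangle\leq0\quad\forall u\in\Omega(x),\ \forall u'\in\Omega(x'). $$
Consequently, the orbits converging to $\bar x$ have at most $2n$ different exact orders.
\end{theorem}
\begin{proof}
Let $\bar x=0$ and $q:=q(x)<q(x')$. For $\ell>0$, the point $z=\ell u'$ lies in $Z_q$. Choose $t_j\to+\infty$ with $x(t_j)/r_j\to u$, where $r_j=\|x(t_j)\|$. Given $\eta>0$, there are points $z_j$ with $|z_j/r_j-z|\leq\eta$ and $\|A(z_j)\|=o(r_j^{1+q})$. We use \eqref{eq:O1} with $s=Lr_j^{-q}$, together with $\|U_s(z_j)-z_j\|\leq s\|A(z_j)\|$, to obtain
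$$ \|z_j\|\leq\|x(t_j+Lr_j^{-q})\|+\|x(t_j)-z_j\|+o(r_j). $$
Divide by $r_j$, and let $j\to\infty$, then $L\to+\infty$ and $\eta\downarrow0$. By \eqref{eq:halve}, we get $\|z\|\leq\|u-z\|$, that is, $2\ell\langle u,u'\rangle\leq1$. As $\ell>0$ is arbitrary, $\langle u,u'\rangle\leq0$.

It remains to recall that $\R^n$ contains at most $2n$ nonzero vectors with pairwise nonpositive inner products. Indeed, projecting onto the orthogonal complement of one of them keeps the inner products of the others nonpositive and annihilates at most one of them, so the claim follows by induction on $n$.
\end{proof}

\begin{example}[The bound $2n$ is attained]
Let $q_1^\pm,\dots,q_n^\pm$ be positive rationals, and define $T=\Id-A$ by
$$ A(y)_i=\pm\frac{\min\{|y_i|,1\}^{1+q_i^\pm}}{1+q_i^\pm}\quad\text{when }\pm y_i\geq0. $$
Each of these functions of $y_i$ is nondecreasing and $1$-Lipschitz. Hence $T$ is nonexpansive and semi-algebraic with $\Fix T=\{0\}$. The solution of \eqref{eq:flow} starting at $\pm e_i$ has exact order $1/q_i^\pm$.
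\end{example}

We next identify operators whose orbits also have a leading coefficient.

\begin{definition}[Variational operators]
We call $T$ \emph{variational} if there is $K\geq0$ such that, for all $N$ and all $x_1,\dots,x_N\in X$ with $x_{N+1}:=x_1$,
\begin{equation}\label{eq:var}
 \sum_{i=1}^N\langle A(x_i),x_{i+1}-x_i\rangle\leq K\sum_{i=1}^N\|A(x_i)\|^2.
\end{equation}
\end{definition}

The case $K=0$ says that $A$ is the gradient of a convex function. Allowing $K>0$ admits forward-backward operators, as we shall see in Section~\ref{s:comb}.

\begin{theorem}\label{th:limit}
Let $T$ be as in Theorem~\ref{th:main}, with a Euclidean norm, and suppose $T$ is variational. If an orbit $x$ converges to $\bar x$ but not exponentially, then there are $\rho\in\Sigma(T)$ and $\xi\neq0$ such that
$$ x(t)=\bar x+\xi\,t^{-\rho}+o(t^{-\rho})\quad\text{as }t\to+\infty. $$
\end{theorem}
\begin{proof}
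Let $\bar x=0$, $q=q(x)>0$ and $\rho=1/q$, and let $B$ and $S$ be as in Proposition~\ref{prop:blow}. By Theorem~\ref{th:main}, the function $y(\tau):=e^{\rho\tau}x(e^\tau)$ is bounded and bounded away from zero for $\tau\geq0$. We must show that it converges.

\emph{Step 1: $B$ is a subdifferential.} Let $v_i\in B(y_i)$ for $i=1,\dots,N$, and take $y_{i,r}\to y_i$ with $A_r(y_{i,r})\to v_i$. Apply \eqref{eq:var} to $x_i=ry_{i,r}$ and divide by $r^{2+q}$. The right side becomes $O(r^q)$, so $\sum_i\langle v_i,y_{i+1}-y_i\rangle\leq0$. Thus $B$ is cyclically monotone. Being $m$-accretive, it is also maximally monotone. By \cite[Theorems~24.8 and~24.9]{Ro}, $B=\partial\phi$ for a unique proper lsc convex function $\phi$ with $\phi(0)=0$. Uniqueness and Proposition~\ref{prop:blow}(ii) show that $\phi$ is positively homogeneous of degree $2+q$. Hence
\begin{equation}\label{eq:euler}
 \phi(z)=\langle v,z\rangle/(2+q)\quad\text{whenever }v\in B(z).
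\end{equation}

\emph{Step 2: approximation by gradient curves.} For $j\in\mathbb N$, let $u_j$ be a nearest point to $y(j)$ in $D_q$, and set $p_j(\tau):=e^{\rho\tau}S_{e^\tau-1}(u_j)$ for $\tau\in[0,2]$. We apply Lemma~\ref{l:compare} with
$$ t=e^j,\quad r=\|x(t)\|,\quad w=e^{-\rho j}u_j,\quad s=e^j(e^\tau-1). $$
This is permitted for large $j$ because $s=O(r^{-q})$. We have $\|x(t)-w\|\leq Cr^{1+\beta}$ by Lemma~\ref{l:trap}, and $e^{\rho(j+\tau)}S_s(w)=p_j(\tau)$ by homogeneity. With $\zeta=e^{-\rho\beta}<1$, it follows that
\begin{equation}\label{eq:shadow}
 \|y(j+\tau)-p_j(\tau)\|\leq C\zeta^j\quad\text{for all $\tau\in[0,2]$ and large $j$}.
\end{equation}
Since $B=\partial\phi$ and $0\in B(0)$, Brezis's regularisation theorem \cite[Th\'eor\`eme~3.2]{Br} shows that $s\mapsto S_s(u_j)$ is $\|u_j\|$-Lipschitz on $[1,+\infty)$ and that $-\frac{d}{ds}S_s(u_j)\in B(S_s(u_j))$ almost everywhere. By homogeneity, $p_j$ is therefore Lipschitz on $[1,2]$ and satisfies, almost everywhere,
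$$ \dot p_j=\rho p_j-v_j,\qquad v_j\in B(p_j),\qquad\|p_j\|\leq M,\quad\|v_j\|\leq M, $$
where $M$ is independent of $j$. Define
$$ \tilde\phi(p):=\sup\{\phi(z)+\langle v,p-z\rangle:v\in B(z),\ \|v\|\leq M\},\qquad E:=\tilde\phi-\tfrac\rho2\|\cdot\|^2. $$
The function $\tilde\phi\leq\phi$ is convex and $M$-Lipschitz, and it is semi-algebraic by \eqref{eq:euler}. If $v\in B(z)$ and $\|v\|\leq M$, then $\tilde\phi(z)=\phi(z)$ and $v\in\partial\tilde\phi(z)$. Thus $-\dot p_j\in\partial E(p_j)$, where $\partial E=\partial\tilde\phi-\rho\Id$. The chain rule for convex functions gives $\frac{d}{d\tau}E(p_j)=-\|\dot p_j\|^2$ almost everywhere on $[1,2]$.

\emph{Step 3: summing the lengths.} By the nonsmooth {\L}ojasiewicz inequality \cite[Theorem~3.1]{BDL}, each point $p_0$ has a neighbourhood on which $|E(p)-E(p_0)|^\theta\leq C\dist(0,\partial E(p))$ for some $\theta\in(0,1)$. By compactness, there are numbers $c_1,\dots,c_m$, $\theta\in(0,1)$ and $C_1>0$ such that
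$$ \min_i|E(p)-c_i|^\theta\leq C_1\dist(0,\partial E(p))\quad\text{whenever }\|p\|\leq M. $$
The function
$$ \Psi(p):=\frac{C_1}{1-\theta}\sum_{i=1}^m\operatorname{sgn}(E(p)-c_i)\,|E(p)-c_i|^{1-\theta} $$
is bounded and $(1-\theta)$-H\"older on this ball, and $\Psi(p_j)$ is nonincreasing on $[1,2]$. For almost every $\tau$ with $\dot p_j(\tau)\neq0$, the value $E(p_j(\tau))$ differs from every $c_i$, and then
$$ -\frac{d}{d\tau}\Psi(p_j)=C_1\sum_i|E(p_j)-c_i|^{-\theta}\|\dot p_j\|^2\geq\|\dot p_j\|. $$
By \eqref{eq:shadow}, $\|p_j(2)-p_{j+1}(1)\|\leq C\zeta^j$. Consequently,
$$ \Lambda_j:=\int_1^2\|\dot p_j\|\,d\tau\leq\Psi(p_j(1))-\Psi(p_j(2))\leq\Psi(p_j(1))-\Psi(p_{j+1}(1))+C\zeta^{(1-\theta)j}, $$
and so $\sum_j\Lambda_j<+\infty$. By \eqref{eq:shadow} again, the oscillation of $y$ on $[j+1,j+2]$ is at most $\Lambda_j+C\zeta^j$. These oscillations are summable, so $y(\tau)$ converges.
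\end{proof}

\section{Exact Rates for Combinations and Compositions}\label{s:comb}
Convex combinations and compositions of averaged semi-algebraic operators are again averaged and semi-algebraic. Theorems~\ref{th:main} and~\ref{th:angle} thus apply to their Picard iterates as soon as the combined operator has a fixed point, even if the factors have none in common. They apply likewise to the Douglas--Rachford operator of two semi-algebraic maximally monotone operators whose sum has a zero. For two families of methods we can say more.

\begin{corollary}[Forward-backward method]\label{cor:fb}
Let $f\colon\R^n\to\R$ be convex with $L$-Lipschitz gradient, and let $g\colon\R^n\to(-\infty,+\infty]$ be proper, lsc and convex. Suppose both are semi-algebraic and $f+g$ attains its minimum. Let $T=\operatorname{prox}_{\alpha g}\circ(\Id-\alpha\nabla f)$ with $0<\alpha<2/L$. Then, for every $x_0$, the sequence $x_k=T^k(x_0)$ converges to a minimiser $\bar x$, and either the convergence is $R$-linear or
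$$ x_k=\bar x+\xi\,k^{-\rho}+o(k^{-\rho})\quad\text{for some }\rho\in\Sigma(T)\text{ and }\xi\neq0. $$
\end{corollary}
\begin{proof}
The operator $T$ is semi-algebraic and averaged, and its fixed points are the minimisers \cite{BauC}. By Theorem~\ref{th:limit}, it suffices to verify \eqref{eq:var}. Given a cycle $(z_i)$, let $y_i=T(z_i)$ and $v_i=z_i-y_i$. Since $v_i-\alpha\nabla f(z_i)\in\alpha\partial g(y_i)$, convexity and the descent lemma give
\begin{align*}
\langle v_i-\alpha\nabla f(z_i),y_{i+1}-y_i\rangle&\leq\alpha\bigl(g(y_{i+1})-g(y_i)\bigr),\\
\langle\nabla f(z_i),y_{i+1}-y_i\rangle&\leq f(y_{i+1})-f(y_i)+\tfrac L2\|v_i\|^2.
\end{align*}
Hence $\sum_i\langle v_i,y_{i+1}-y_i\rangle\leq\frac{\alpha L}2\sum_i\|v_i\|^2$. Adding the inequality $\sum_i\langle v_i,v_{i+1}-v_i\rangle\leq0$ yields \eqref{eq:var}.
\end{proof}

Corollary~\ref{cor:fb} contains the gradient and proximal point methods. With $\alpha=1$, it also contains averaged projections ($f=\frac12\sum_i\omega_i\dist^2(\cdot,C_i)$ and $g=0$) and alternating projections onto two sets ($f=\frac12\dist^2(\cdot,C_1)$ and $g$ the indicator function of $C_2$).

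For projection methods, the order can be read off from the geometry of the sets. The next result is a two-sided counterpart of the upper bounds in \cite{BLY} and \cite[Section~5]{CET}.

\begin{theorem}\label{th:proj}
Let $C_1,\dots,C_m\subseteq\R^n$ be closed, convex and semi-algebraic with nonempty intersection, and set $g=\max_i\dist(\cdot,C_i)$. Let $T=P_{C_m}\cdots P_{C_1}$, or $T=\sum_i\omega_iP_{C_i}$ with $\omega_i>0$ and $\sum_i\omega_i=1$. Then
$$ \nu(\bar x;u)=2\bigl(\ord_g(\bar x;u)-1\bigr)\quad\forall\bar x\in\textstyle\bigcap_iC_i,\ \forall u\in\R^n. $$
Hence each sequence $T^k(x_0)$ converges either $R$-linearly or with exact order $1/(2p-2)$, where $p=\ord_g(\bar x;u)$ for its limit $\bar x$ and any of its cluster directions $u$.
\end{theorem}
\begin{proof}
Here $\Fix T=\bigcap_iC_i$. By inequalities of Cegielski \& Zalas \cite{CZ} (see also \cite[Section~4]{CET}), the sum of the squared lengths of the projection steps taken from $y$, weighted by $\omega_i$ in the second case, is at most $2\dist(y,\Fix T)\|A(y)\|$. Thus $g(y)^2\leq C\|y-\bar x\|\|A(y)\|$, which gives $2\ord_g\geq2+\nu$.

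For the converse, let $w$ be a point of the ball with centre $\bar x+ru$ and radius $\eta r$ at which $g$ attains its minimum $d:=m_g(\eta,r)$. We claim that
\begin{equation}\label{eq:proj}
 m_{|A|}(2\eta,r)\leq md^2/(\eta r).
\end{equation}
This is clear if $d=0$, so let $d>0$. For all $y$ and $i$, the point $y^+=P_{C_i}(y)$ satisfies $\langle y-y^+,w-y^+\rangle\leq d\|y-y^+\|$, and therefore
$$ \|y^+-w\|^2\leq\|y-w\|^2-\|y-y^+\|^2+2d\|y-y^+\|\leq\|y-w\|^2+d^2. $$
It follows that $\|T(y)-w\|^2\leq\|y-w\|^2+md^2$. Take $y=J_h(w)$ with $h=\eta^2r^2/(md^2)$. Then $T(y)-w=(1+1/h)(y-w)$, so $\|y-w\|^2\leq hmd^2=\eta^2r^2$. As $\|A(y)\|=\|y-w\|/h$, this proves \eqref{eq:proj}. Comparing exponents gives $1+\nu\geq2\ord_g-1$. The final assertion follows from Theorem~\ref{th:main}.
\end{proof}

Cyclic projections thus always have an order, and for two sets they also have a leading coefficient. Our last example shows that the latter fails for three sets. In particular, the variational hypothesis cannot be dropped from Theorem~\ref{th:limit}. A related difference between two and three sets, concerning limit cycles, was found in \cite{BCC}.

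\begin{example}[Spiralling cyclic projections]\label{ex:spiral}
Identify $\R^5$ with $\mathbb C\times\mathbb C\times\R$. For $\omega\in\{1,\mathrm i\}$, define
$$ C_\omega=\{(s,w,h):|w-\omega s^2|+2|s|^2\leq h\},\qquad V=\mathbb C\times\{0\}\times\{0\}. $$
These sets are closed and semi-algebraic, and they meet only at the origin. The set $C_\omega$ is convex, because $|w-\omega s^2|+2|s|^2$ is the maximum over $|z|\leq1$ of the convex quadratics $\operatorname{Re}(z(w-\omega s^2))+2|s|^2$. Let $T=P_VP_{C_{\mathrm i}}P_{C_1}$. It commutes with the isometries $(s,w,h)\mapsto(e^{\mathrm i\vartheta}s,e^{2\mathrm i\vartheta}w,h)$.

Write $p=(w,h)$, $G_\omega(s)=(\omega s^2,2|s|^2)$ and $\mathcal K=\{(w,h):|w|\leq h\}$, so that $C_\omega=\{(s,p):p-G_\omega(s)\in\mathcal K\}$. The optimality conditions for $(s',p')=P_{C_\omega}(s,p)$ are
$$ p-p'=(\Id-P_{\mathcal K})\bigl(p-G_\omega(s')\bigr)=:(d_w,d_h),\qquad s'-s=2\overline{\omega s'}\,d_w+4s'd_h. $$
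If $p=O(|s|^2)$, the distance from $(s,p)$ to $C_\omega$ is $O(|s|^2)$, and hence $s'-s=O(|s|^3)$. Replacing $s'$ by $s$ on the two right-hand sides then causes errors of size $O(|s|^4)$ and $O(|s|^5)$, respectively.

Start from $(s,0,0)$ with $s>0$ small. Since $-G_1(s)$ lies in the polar cone $-\mathcal K$, the first projection has, to leading order, $(d_w,d_h)=(-1,-2)s^2$. It moves $p$ to $(1,2)s^2$ and changes $s$ by $-10s^3$. For the second projection, $p-G_{\mathrm i}(s)=(1-\mathrm i,0)s^2$ to leading order. Thus $(d_w,d_h)=\frac12(1-\mathrm i,-\sqrt2)s^2$, and $s$ changes by $-(1+2\sqrt2+\mathrm i)s^3$. By symmetry, the iterates $T^k(s_0,0,0)=(s_k,0,0)$ satisfy
$$ s_{k+1}=s_k\bigl(1-(c+\mathrm i)|s_k|^2+O(|s_k|^4)\bigr),\qquad c=11+2\sqrt2. $$
For small $s_0\neq0$, this gives $|s_{k+1}|^{-2}-|s_k|^{-2}\to2c$, so $|s_k|\sim(2ck)^{-1/2}$. The increments of $\arg s_k$ are asymptotic to $-1/(2ck)$. They tend to zero and are not summable, so the cluster directions of this orbit fill an entire circle.
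\end{example}

\begin{thebibliography}{99}\small
\bibitem{AA} H.~Attouch and F.~Alvarez, The heavy ball with friction dynamical system for convex constrained minimization problems, in \emph{Optimization (Namur, 1998)}, Springer, 2000, 25--35.
\bibitem{BCC} J.-B.~Baillon, P.~L.~Combettes and R.~Cominetti, There is no variational characterization of the cycles in the method of periodic projections, \emph{J. Funct. Anal.} 262 (2012), 400--408.
\bibitem{BauC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BDNP} H.~H.~Bauschke, M.~N.~Dao, D.~Noll and H.~M.~Phan, Proximal point algorithm, Douglas--Rachford algorithm and alternating projections: a case study, \emph{J. Convex Anal.} 23 (2016), 237--261.
\bibitem{BNP} H.~H.~Bauschke, D.~Noll and H.~M.~Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators, \emph{J. Math. Anal. Appl.} 421 (2015), 1--20.
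\bibitem{BeC} Ph.~B\'enilan and M.~G.~Crandall, Regularizing effects of homogeneous evolution equations, in \emph{Contributions to Analysis and Geometry}, Johns Hopkins Univ. Press, 1981, 23--39.
\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~Lewis, The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, \emph{SIAM J. Optim.} 17 (2007), 1205--1223.
\bibitem{BLT} J.~M.~Borwein, G.~Li and M.~K.~Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, \emph{SIAM J. Optim.} 27 (2017), 1--33.
\bibitem{BLY} J.~M.~Borwein, G.~Li and L.~Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, \emph{SIAM J. Optim.} 24 (2014), 498--527.
\bibitem{BoC} R.~I.~Bo\c{t} and E.~R.~Csetnek, A dynamical system associated with the fixed points set of a nonexpansive operator, \emph{J. Dynam. Differential Equations} 29 (2017), 155--168.
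\bibitem{Br} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{BP} H.~Brezis and A.~Pazy, Convergence and approximation of semigroups of nonlinear operators in Banach spaces, \emph{J. Funct. Anal.} 9 (1972), 63--74.
\bibitem{CZ} A.~Cegielski and R.~Zalas, Properties of a class of approximately shrinking operators and their applications, \emph{Fixed Point Theory} 15 (2014), 399--426.
\bibitem{CH} B.~Choi and P.-K.~Hung, Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.
\bibitem{CSV} R.~Cominetti, J.~A.~Soto and J.~Vaisman, On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis, \emph{Israel J. Math.} 199 (2014), 757--772.
\bibitem{CL} M.~G.~Crandall and T.~M.~Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, \emph{Amer. J. Math.} 93 (1971), 265--298.
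\bibitem{CET} E.~R.~Csetnek, A.~Eberhard and M.~K.~Tam, Convergence rates for boundedly regular systems, \emph{Adv. Comput. Math.} 47 (2021), article 62.
\bibitem{DHL} A.~Daniilidis, M.~Haddou and O.~Ley, A convex function satisfying the {\L}ojasiewicz inequality but failing the gradient conjecture both at zero and infinity, \emph{Bull. Lond. Math. Soc.} 54 (2022), 590--608.
\bibitem{DJK} T.~Do, A.~Jentzen and B.~Kuckuck, On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211.
\bibitem{JSY} Z.~Jia, Y.~Shehu and Y.~Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643.
\bibitem{Ko} Y.~Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, \emph{J. Math. Soc. Japan} 27 (1975), 640--665.
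\bibitem{KMP} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski, Proof of the gradient conjecture of R.~Thom, \emph{Ann. of Math.} 152 (2000), 763--792.
\bibitem{LTT} D.~R.~Luke, M.~Teboulle and N.~H.~Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, \emph{Math. Program.} 180 (2020), 1--31.
\bibitem{Mi} C.~Miller, Expansions of the real field with power functions, \emph{Ann. Pure Appl. Logic} 68 (1994), 79--94.
\bibitem{OSW} H.~Ochiai, Y.~Sekiguchi and H.~Waki, Exact convergence rates of alternating projections for nontransversal intersections, \emph{Jpn. J. Ind. Appl. Math.} 41 (2024), 57--83.
\bibitem{Ro} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton Univ. Press, 1970.
\bibitem{Vi} G.~Vigeral, Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010), 809--832.
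\end{thebibliography}

\end{document}
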